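# A Sharp Depth Threshold for the Universality of Cooperative Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative graph neural networks (Co-GNNs) are message-passing architectures in which each node samples, layer by layer, whether to listen and whether to broadcast. Given two non-isomorphic graphs, some sufficiently deep Co-GNN is known to embed them differently with high probability. In this work, we show that a single Co-GNN can compute the isomorphism type of every graph with at most $n$ nodes in one forward pass, and we determine the optimal depth, including its leading constant. This depth is $(1+o(1))\log_\kappa n$, where $\kappa$ is an algebraic number between $24.7$ and $30$, defined by a one-layer experiment on a hexagon. The upper bound uses basic sum-aggregation networks. The lower bound holds for any width and for message-passing action networks of any depth. We also show that removing any one of the four actions strictly increases the leading constant.

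## 1 Introduction

Message-passing neural networks (MPNNs) cannot separate graphs that color refinement fails to separate (Xu et al., 2019; Morris et al., 2019). Co-GNNs (Finkelshtein et al., 2024) escape this limitation because their nodes sample actions. Proposition 5.1 of that work states that any two non-isomorphic graphs receive different embeddings, with probability at least $1-\delta$, from some Co-GNN with sufficiently many layers.

**Motivation.** Different embeddings need not reveal anything about the inputs, since sampling also separates two runs on the same graph. A stronger requirement is that the output be, with high probability, a fixed complete invariant of the input. How many layers does this take? The question is delicate because a node does not observe its own action. It observes only the messages that reach it, and later actions may adapt to these messages.

**Approach.** We identify the symmetry that is hardest to remove among those that can mislead the readout: the half-turn of a hexagon. As long as it survives, the hexagon looks like two triangles. Let $1/\kappa$ be the least possible probability that it survives one layer. We show that every graph can be cut into pieces of bounded size at negligible cost, and that every misleading symmetry of the pieces can be removed at essentially this rate or faster.

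**Contributions.**

- We define $\kappa$ through the minimum of an explicit polynomial and prove $24.7<\kappa\le30$ (Section 4).
- We prove that $(1+\varepsilon)\log_\kappa n$ layers suffice to compute any invariant function of graphs with at most $n$ nodes (Section 5.1).
- We prove that $\log_\kappa n-O(1)$ layers are necessary (Section 5.2).
- We show that the optimal depth requires all four actions (Section 5.3).

The technical proofs are in the appendix.

## 2 Background

**Graph Neural Networks.** Let $\mathcal G_n$ be the set of simple undirected graphs with at most $n$ nodes, with one-hot features from a finite set. An MPNN layer updates each node state as a function of that state and the multiset of neighboring states. A SumGNN layer has the form
$$h_v\mapsto\operatorname{ReLU}\Big(W_sh_v+W_n\sum_{u\in N(v)}h_u\Big).$$
The graph embedding $z_G$ is a function of the multiset of final states.

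**Cooperative Graph Neural Networks.** In each layer of a Co-GNN, an MPNN called the *action network* maps the current states to one distribution per node. The four actions are $\mathsf S$ (listen and broadcast), $\mathsf L$ (listen), $\mathsf B$ (broadcast) and $\mathsf I$ (neither), and the nodes sample them independently. We write $l_v,b_v\in\{0,1\}$ for whether $v$ listens and broadcasts. An arc $u\to v$ along an edge is *active* if $b_ul_v=1$. The *environment network* then updates each node from its own state and the multiset of states arriving on active arcs.

**Completeness.** A Co-GNN is *$\delta$-complete* on $\mathcal G_n$ if there is a map $f$ such that $f(G)=f(G')$ exactly when $G\cong G'$, and
$$\mathbb P(z_G=f(G))\ge1-\delta\qquad\text{for all }G\in\mathcal G_n.$$
We denote by $L^*(n,\delta)$ the least number of layers of such a network.

## 3 Related Work

Three lines of work are relevant to our results.

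First, unique identifiers and random features strengthen MPNNs (Loukas, 2020; Sato et al., 2021). Abboud et al. (2021) proved universality with random features. Gonon et al. (2026) extended it to measurable targets and gave approximation rates, and Rosenbluth and Grohe (2025) gave a size-uniform recurrent version for connected graphs. These universality results individualize the nodes, as does the argument of Finkelshtein et al. (2024). Our networks are too shallow to do so.

Second, Nerem et al. (2026) showed that MPNNs with $q$ independent random colors can need $\exp(\Omega(n/q^{10}))$ runs to distinguish two graphs. This is the closest earlier lower bound that we know of, and it also builds on the classical pair of a hexagon and two triangles. It concerns colors drawn in advance. We treat adaptive, partially observed actions and obtain matching bounds.

Finally, we borrow several tools. Covering arguments for anonymous networks go back to Angluin (1980). Complementing dense blocks of a partition is the *flip* of Kiefer et al. (2015). Anastos et al. (2024) use random edge perturbations to make the components of such a graph small, and Lemma A.6 follows that idea. Lemma A.7 is a small case of the theory of graphs identified by color refinement (Kiefer et al., 2015; Arvind et al., 2017). We prove everything that we use.

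## 4 The Hexagon Constant

Let $\mu=(\mu_0,\mu_1,\mu_2)$ be three distributions over the actions. On the cycle with node set $\mathbb Z_6$, let node $i$ draw its action from $\mu_{i\bmod3}$, independently of the others. Define
$$Z(\mu)=\mathbb P(\text{the set of active arcs is invariant under }i\mapsto i+3),$$
$$\rho=\min_\mu Z(\mu),\qquad\kappa=1/\rho.$$
The function $Z$ is a polynomial of degree six with integer coefficients on a product of three simplices. Hence the minimum is attained, and it is algebraic by the Tarski–Seidenberg theorem.

**Proposition 4.1.** *We have $24.7<\kappa\le30$.*

For comparison, if all nodes broadcast and listen according to fair coins, the symmetry survives with probability $1/8$.

## 5 Expressive Power of Co-GNNs

**Theorem 5.1.** *For every fixed $0<\delta<1/2$,*
$$L^*(n,\delta)=(1+o(1))\log_\kappa n.$$

Thus the optimal depth is $(c+o(1))\log_2n$ for a constant $0.203<c<0.217$. The theorem follows from the next two propositions.

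### 5.1 Universality at the Threshold

**Proposition 5.2.** *Let $0<\varepsilon\le1$ and let $n$ be sufficiently large. For every isomorphism-invariant $f:\mathcal G_n\to\mathbb R^d$, there is a Co-GNN with at most $(1+\varepsilon)\log_\kappa n$ layers such that*
$$\mathbb P(z_G=f(G))\ge1-O_\varepsilon(n^{-\varepsilon/4})\qquad\text{for all }G\in\mathcal G_n.$$
*Both of its networks are SumGNNs, the action network has one layer, and the readout is sum pooling followed by an MLP. Only this MLP depends on $f$.*

Unique identifiers cannot explain this result. On a perfect matching with equal features, $L$ layers produce at most $2\cdot4^L$ different states, which is less than $\sqrt n$ near the threshold. Instead, each node guesses the shape of a small piece of the graph around it. It then chooses actions that are likely to refute the guess if the guess is wrong.

### 5.2 A Matching Lower Bound

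For $N\ge2$, let $G_N$ be the disjoint union of $N$ hexagons and $N-2$ triangles. Let $G'_N$ be the disjoint union of $N-1$ hexagons and $N$ triangles. Both have $9N-6$ nodes, all with the same feature.

**Proposition 5.3.** *For every $L$-layer Co-GNN, the laws of $z_{G_N}$ and $z_{G'_N}$ have total variation distance at most $2\sqrt{\kappa^L/N}$.*

The idea is that the readout cannot tell whether a pair of identical-looking triangles arose by coincidence or from a symmetric hexagon. Completeness requires distance at least $1-2\delta$. Taking $N=\lfloor n/9\rfloor$ gives $L^*(n,\delta)\ge\log_\kappa n-O_\delta(1)$. The same depth is needed merely to count triangles.

### 5.3 Are All Four Actions Needed?

**Proposition 5.4.** *Let $0<\delta<1/2$. A Co-GNN that is $\delta$-complete on $\mathcal G_n$ and samples from only three of the four actions has at least $\log_{21}n-O_\delta(1)$ layers.*

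Since $21<\kappa$, every action is needed for the optimal depth, including isolation.

## 6 Summary and Outlook

We determined the asymptotically optimal depth at which Co-GNNs become universal. The result concerns depth: our networks depend on $n$, and we give no polynomial bound on their width. The hard instances are disconnected, so the constant may be smaller for connected graphs. Our lower bound also does not cover global readouts inside the layers. Finally, it would be interesting to know whether $Z$ has a minimizer with $\mu_0=\mu_1=\mu_2$.

## A Proofs of Technical Results

### A.1 Proof of Proposition 4.1

An *$m$-lift* of the triangle on $\{0,1,2\}$ consists of three groups of $m$ nodes, with a perfect matching between each two groups. Group $i$ draws its actions from $\mu_i$. The hexagon is a $2$-lift.

A *pattern* $\sigma$ is a set of arcs of the triangle. A lift *shows* $\sigma$ if its active arcs are exactly those lying over $\sigma$, and it is *silent* if it shows $\emptyset$. Let $P(\sigma)$ and $H(\sigma)$ be the probabilities that the triangle and the hexagon show $\sigma$. Then $Z=\sum_\sigma H(\sigma)$. We put $x=H(\emptyset)$ and $y=P(\emptyset)$.

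Exactly $28$ nonempty patterns can occur. They are listed below up to permuting the nodes. The last column is for the case where every $\mu_i$ gives $(\mathsf S,\mathsf L,\mathsf B,\mathsf I)$ the probabilities $(8,5,5,2)/20$.

| Actions producing the pattern | Number of patterns | $20^3P(\sigma)$ |
|---|---|---|
| SSS | 1 | 512 |
| SSL | 3 | 320 |
| SSB | 3 | 320 |
| SLB | 6 | 200 |
| SLL, BLL | 3 | 325 |
| SBB, LBB | 3 | 325 |
| SSI | 3 | 128 |
| BLI, SLI, BSI | 6 | 210 |

**Lemma A.1.** *Every $m$-lift shows a nonempty pattern $\sigma$ with probability $P(\sigma)^m$.*

*Proof.* Showing $\sigma$ forces $b=1$ on group $i$ if $i$ is the tail of an arc of $\sigma$. It forces $b=0$ if $i$ is not a tail and another group is a head. The bits $l$ are forced symmetrically. These conditions concern single nodes and are the same in all lifts.

They decide whether the arcs over $i\to j$ are active, unless $\sigma=\{j\to i\}$. In that case the arcs over $i\to j$ must also be inactive, which is one condition on each of $m$ disjoint edges. So the event consists of $m$ independent copies of the conditions for the triangle. ∎

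**Lemma A.2.** *We have $y^2/2\le x\le4y^2+2y^{3/2}$.*

*Proof.* Adjacent nodes exchange no message exactly when one plays $\mathsf I$, both play $\mathsf L$, or both play $\mathsf B$. Hence $y=z+a+b+c$, where:

- $z$ is the probability of $\mathsf{III}$;
- $a$ and $b$ are the probabilities of the other triples in $\{\mathsf I,\mathsf L\}^3$ and in $\{\mathsf I,\mathsf B\}^3$;
- $c$ is the probability of one $\mathsf S$ and two $\mathsf I$.

Consider three disjoint kinds of silent hexagons. Those in $\{\mathsf I,\mathsf L\}^6\cup\{\mathsf I,\mathsf B\}^6$ have probability $(z+a)^2+(z+b)^2-z^2$. Those consisting of $\mathsf{ISI}$ and an $\mathsf S$-free triple that is silent on the triangle have probability $2c(z+a+b)$. Those with two non-adjacent $\mathsf S$ and four $\mathsf I$ have probability $c^2$. The sum is $y^2-2ab\ge y^2/2$.

For the upper bound, delete the nodes playing $\mathsf I$ from a silent hexagon. Each remaining component is all $\mathsf L$, all $\mathsf B$, or a single $\mathsf S$. There are four ways to split the hexagon into two triples that each meet every group.

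With at most one component, any split gives two triples that are silent on the triangle. With two components, each has at most three nodes, so some split separates them and again gives two silent triples. These cases contribute at most $4y^2$.

With three components, three alternate nodes play $\mathsf I$, which has probability at most $2z$. Since $\mu_i(\mathsf I)\mu_j(\mathsf I)\le y$ for $i\ne j$, we have $z\le y^{3/2}$. ∎

If at most $s$ nonempty patterns have positive probability, these lemmas and Cauchy–Schwarz give
$$Z\ \ge\ \frac{y^2}2+\sum_{\sigma\ne\emptyset}P(\sigma)^2\ \ge\ \frac1{s+2}.\tag{1}$$

**Proposition 4.1.** *We have $24.7<\kappa\le30$.*

*Proof.* Taking $s=28$ in (1) gives $\kappa\le30$. For the distribution in the table, $20^6\sum_{\sigma\ne\emptyset}P(\sigma)^2=2064046$. Moreover, $20^6x=\operatorname{tr}M^6$ for the transfer matrix
$$M=\begin{pmatrix}0&0&0&2\\0&5&0&2\\0&0&5&2\\8&5&5&2\end{pmatrix}.$$
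Its characteristic polynomial is $(\zeta-5)(\zeta^3-7\zeta^2-26\zeta+80)$. The first six power sums of the roots of the cubic are $7,101,649,6609,55057,505313$. Thus $\operatorname{tr}M^6=520938$ and $Z=2584984/20^6<1/24.7$. ∎

We fix a minimizer $\mu^*$ of $Z$ and record two of its properties.

**Lemma A.3.** *Each $\mu_i^*$ broadcasts with positive probability. Under $\mu^*$, an $m$-lift with $m\ge3$ shows some pattern with probability less than $1/30$.*

*Proof.* If one group never broadcasts, then $s\le15$ in (1), which contradicts $\rho<1/24$.

Give $\emptyset$ weight $w=2$ and the other $28$ patterns weight $w=1$. By (1),
$$\sum_\sigma\frac{(P(\sigma)-w_\sigma/30)^2}{w_\sigma}\le\rho-\frac1{30}<\frac1{120}.\tag{2}$$
Hence $P(\sigma)<1/8$ for $\sigma\neq\emptyset$. By Lemma A.1, the nonempty patterns contribute at most $\rho/8<0.0053$.

Let $q_i$ be the probability that the triangle with its $i$-th edge deleted is silent. Deleting one matching from the lift leaves $m$ disjoint paths, so the lift is silent with probability at most $(\min_iq_i)^3$.

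The average of the $q_i$ is $\sum c_\sigma P(\sigma)$, where $c_\emptyset=1$, $c_\sigma=1/3$ for the nine patterns on a single edge, and $c_\sigma=0$ otherwise. We have $\sum c_\sigma w_\sigma/30=1/6$ and $\sum w_\sigma(c_\sigma-1/6)^2=13/6$. By (2) and Cauchy–Schwarz, this average is at most $1/6+\sqrt{13/720}<0.302$. Finally, $0.302^3+0.0053<1/30$. ∎

### A.2 Proof of Proposition 5.2

The *history* of a node is initially its feature. After a layer, it is the pair consisting of its previous history and the multiset of histories it received. A *protocol* assigns an action distribution to every history, and an output to every multiset of final histories.

**Lemma A.4.** *On $\mathcal G_n$, an $L$-layer protocol can be simulated with arbitrarily small error probability by an $L$-layer Co-GNN of the form in Proposition 5.2.*

*Proof.* Only finitely many histories occur. Suppose that those at time $\ell$ are represented by linearly independent vectors, as they are at time $0$. Then the pair formed by a node's state and the sum of its messages determines its next history.

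Choose a linear functional $g$ with distinct values $g_1<g_2<\cdots$ on the possible pairs, and thresholds $\tau_1<g_1<\tau_2<g_2<\cdots$. The vectors $(\operatorname{ReLU}(g_j-\tau_i))_i$ form a nonsingular triangular matrix, so they are again independent. The thresholds need no bias term, because some linear functional equals $1$ on all current states.

Use disjoint coordinates for different times. One linear map can then assign arbitrary positive logits to all histories, so its softmax approximates the prescribed distributions arbitrarily well. Couple the at most $nL$ sampled actions with those of the protocol. Finally, the pooled sum determines the multiset of histories, and an MLP can interpolate any function on a finite set. ∎

It therefore suffices to give a protocol that recovers $G$ up to isomorphism.

**Partitions and Flips.** Nodes with equal histories form a *class*. In a *standard layer* every node plays $\mathsf S$, which performs one step of color refinement on the classes. One such layer recognizes the isolated nodes, which the readout can count. We therefore assume that there are none.

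In a *coin layer* every node plays $\mathsf S$ or $\mathsf B$ with equal probability. Each node learns an independent fair bit, namely whether it received anything.

A *block* of a partition is the set of pairs of distinct nodes between two classes or within one class. It is *trivial* if all or none of its pairs are edges. A partition is *equitable* if each node of a class $C$ has the same number $d(C,C')$ of neighbors in $C'$. We call these the *degree numbers*.

A *flip* of $G$ along a partition is obtained by complementing some of its blocks. Starting from any refinement of that partition, color refinement produces the same partitions in $G$ and in the flip. Indeed, complementing replaces $|N(u)\cap C'|$ by $|C'\setminus\{u\}|-|N(u)\cap C'|$.

**The Schedule.** Put $\gamma=\varepsilon/40$, $r=\lceil\gamma\log_2n\rceil$ and $k=2^r$. Fix an even integer $T\ge6/\gamma$, so that $k^{-T/2}\le n^{-3}$. Set
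$$K_1=(6T)^T,\qquad K=DK_1,\qquad R=(K+2)(2T+1),$$
where the constant $D\ge2K_1+2$ is chosen later. The protocol opens as follows.

1. Run $r$ coin layers, giving a uniform coloring $c_1:V\to[k]$.
2. Run $T$ standard layers, giving a partition $\mathcal R_1$, and one more, giving $\mathcal R_2$.
3. Run $r$ coin layers, giving a fresh uniform coloring $c_2$.
4. Run $T$ standard layers, giving $\mathcal R_3$, and one more, giving $\mathcal R_4$.

It continues with *checkpoints* $0,\dots,J$, separated by $J$ *epochs* of $t$ layers each. We choose $J$ and $t$ later. A checkpoint consists of $2K_1+R$ standard layers. The history of a node after the first $2K_1$ of them is its *label* at that checkpoint. Let $\mathcal P_j$ be the partition by labels at checkpoint $j$.

**Cutting the Graph into Pieces.** We use one anti-concentration bound several times.

**Lemma A.5.** *Give at least $T$ nodes nonzero weights in an abelian group, and color them independently and uniformly from $[k]$. The vector of total weights of the $k$ colors takes any prescribed value with probability at most $(2T)^Tk^{-T/2}$.*

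*Proof.* By conditioning, assume that there are exactly $T$ nodes. An attainable vector has at most $T$ nonzero entries. A used color outside its support is used at least twice, so there are at most $T/2$ such colors. This leaves at most $k^{T/2}(2T)^T$ colorings. ∎

**Lemma A.6.** *With probability $1-O_\varepsilon(1/n)$ over the opening, the following hold, whatever happens in the epochs.*

1. *Every $\mathcal P_j$ is equitable.*
2. *There is a flip $F$ of $G$ along $\mathcal P_0$ whose components, called pieces, have at most $K$ nodes. The readout can determine which blocks are complemented.*
3. *Every endpoint of an $F$-edge in a complemented block has degree at least $(D-1)/2$ in $G$.*
4. *At the end of each checkpoint, each node can compute the labels in its piece, their degree numbers in $F$, and which blocks among them are complemented.*

*Proof.* Write $B(v,s)$ for the ball of radius $s$ around $v$ in $G$.

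*Step 1: three likely events.* With probability $1-O_\varepsilon(1/n)$:

- (a) Nodes $u,v$ in the same class of $\mathcal R_1$ satisfy $|N(u)\triangle N(v)|<T$.
- (b) If the component of $u$ has at least $T$ nodes, the $\mathcal R_1$-class of $u$ lies in $B(u,2T)$.
- (c) Every component with at least $2T$ nodes has at least $T$ colors under $c_1$.

For (a), apply Lemma A.5 with weights $\pm1$ on the symmetric difference. For (b), the history of $u$ determines how many walks of length at most $T$ from $u$ end in each color. If $v\notin B(u,2T)$, the difference of the walk counts from $u$ and $v$ is nonzero on $B(u,T)$, which has at least $T$ nodes. So Lemma A.5 applies again. For (c), any $2T$ given nodes have fewer than $T$ colors with probability at most $T^{2T}k^{-T}$. Union bounds finish this step.

*Step 2: a flip of bounded degree.* Let $A$ be the adjacency matrix. For a node $w$, put
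$$s_w=\sum_{C\in\mathcal R_2}\min\big(|C\cap N(w)|,\ |C\setminus N(w)|\big).$$
Choose $s_w$ disjoint pairs $(u_i,v_i)$, each inside a class of $\mathcal R_2$, with $A_{wu_i}=1$ and $A_{wv_i}=0$. Let $W$ be the $\mathcal R_1$-class of $w$. The nodes $u_i$ and $v_i$ have equally many neighbors in $W$, so some $w'\in W$ has $\sum_i(A_{w'u_i}-A_{w'v_i})\le0$. For $w$ this sum is $s_w$. Thus $s_w\le|N(w)\triangle N(w')|<T$.

Obtain $F_1$ by complementing each block $C,C'$ of $\mathcal R_2$ for which more than half of the entries of $A$ on $C\times C'$ equal $1$. Let $w',u'$ be independent uniform members of the classes of $w,u$. If $wu$ is an edge of $F_1$, then
$$1\le2\,\mathbb E|A_{wu}-A_{w'u'}|\le2\,\mathbb E|A_{wu}-A_{wu'}|+2\,\mathbb E|A_{wu'}-A_{w'u'}|.$$
Summing the right side over all $u$ gives
$$\deg_{F_1}(w)\le4s_w+2\,\mathbb E|N(w)\triangle N(w')|<6T.$$

*Step 3: a flip with bounded components.* Consider a path $u_1,\dots,u_T$ in $F_1$, together with nodes $v_i\ne u_i$ such that $v_i$ is $F_1$-adjacent to $u_{i+1}$ or $v_{i+1}$ for each $i<T$. There are $O_\varepsilon(n^2)$ such configurations, and they are determined before $c_2$ is drawn. The graph with edges $u_iv_i$ has a spanning forest with at least $T/2$ edges. So, with probability $1-O_\varepsilon(1/n)$, no configuration satisfies $c_2(u_i)=c_2(v_i)$ for all $i$.

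Suppose that some $F_1$-path $u_1,\dots,u_T$ avoids the singleton classes of $\mathcal R_3$. We construct $v_i\ne u_i$ with the same history as $u_i$ after $T-i+1$ of the standard layers that follow $c_2$. Let $v_1$ be another member of the $\mathcal R_3$-class of $u_1$. Given $v_i$, some $F_1$-neighbor of it has the same history as $u_{i+1}$ after $T-i$ of these layers. If this neighbor differs from $u_{i+1}$, call it $v_{i+1}$. Otherwise take any other member of the $\mathcal R_3$-class of $u_{i+1}$. This produces an excluded configuration.

Delete from $F_1$ all edges at singletons of $\mathcal R_3$, and call the result $F_2$. It has no path on $T$ nodes, so its components have at most $K_1$ nodes. Blocks of $\mathcal R_4$ at these singletons are trivial, so $F_2$ is a flip of $G$ along $\mathcal R_4$. Color refinement on any two components of $F_2$ stabilizes within $2K_1$ steps. This proves item 1.

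*Step 4: the flip $F$.* Call a component of $G$ *large* if it meets at least $T$ classes of $\mathcal P_0$. By (b), it contains every class that it meets. By (c), every other component has fewer than $2T\le K$ nodes, and we leave it unchanged. In large components, obtain $F$ by complementing:

- every complete block of $\mathcal P_0$;
- every block of density above $1/2$ whose classes have at least $D$ nodes.

The readout knows the class sizes and degree numbers, so it knows these blocks. A complemented block that contains an $F$-edge is of the second kind, so item 3 follows from equitability.

Take an $F_2$-component inside a large component, and let $U$ be the union of the $\mathcal P_0$-classes it meets. By equitability, $U$ is a union of $F_2$-components, each meeting all these classes. An $F$-edge in a large component lies in a nontrivial block, which also contains an $F_2$-edge. Hence no $F$-edge leaves $U$.

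If some class in $U$ has fewer than $D$ nodes, then $|U|\le DK_1$. Otherwise $F_2$ has density below $1/2$ in every block of $U$, so $F=F_2$ on $U$. This proves item 2.

*Step 5: local computation.* For $v$ in a component with at least $T$ nodes, let $W_v$ be the union of the $\mathcal R_1$-classes meeting $B(v,T)$. Then $|W_v|\ge T$ and $W_v\subseteq B(v,3T)$. Apply Lemma A.5 in $\mathbb Z_p$ for every $v$ and every prime $p\le n$. With probability $1-O_\varepsilon(1/n)$, for every such $v$, the sizes of the $c_2$-color classes in $W_v$ have greatest common divisor $1$. Each of these color classes is a union of classes of $\mathcal P_j$. So the sizes of the $\mathcal P_j$-classes meeting $B(v,R-1)$ also have greatest common divisor $1$.

After the checkpoint, $v$ knows these classes and their degree numbers in $G$. It can decide whether its component is large by counting the $\mathcal P_0$-classes that meet $B(v,T)$. If it is not large, then $F=G$ there and $v$ sees all its classes.

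If it is large, the identities $|C|\,d(C,C')=|C'|\,d(C',C)$ determine the nearby class sizes up to a common factor, and the divisor condition fixes this factor. By (b), $F$-neighbors are within distance $2T+1$ in $G$. So $B(v,R-1)$ contains the piece of $v$ and every $\mathcal P_0$-class that meets it or is adjacent to it. The node can therefore apply the definition of $F$, which proves item 4. ∎

From now on, we condition on an opening for which Lemma A.6 holds.

**Guessing a Piece.** The *type* of a piece is its isomorphism type as a subgraph of $F$, with its nodes marked by their labels at checkpoint $0$. Order all types by increasing number of nodes, then by decreasing number of triangles, and break ties in a fixed way.

At checkpoint $j$, a *candidate* for a piece $X$ is a connected labeled graph with the same current labels and degree numbers as $X$. Current labels determine earlier ones, so candidates also have types. The *guess* is the first type of any candidate. A candidate, or $X$ itself, is *wrong* if its type differs from the guess. All nodes of $X$ can compute the candidates and the guess.

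A candidate at a later checkpoint gives a candidate of the same type at every earlier one. Consequently,
$$\text{a piece that is wrong at checkpoint }J\text{ was wrong at every checkpoint.}\tag{3}$$

The nodes of a candidate with a given label form a *cell*. By double counting and connectivity, any two candidates have proportional cell sizes. The *excess* of a candidate is its number of nodes minus its number of cells.

**Lemma A.7.** *A wrong candidate $Y$ of excess at most $4$ satisfies one of the following.*

- *(A) Four cells of size $2$ are joined in a path by perfect matchings.*
- *(B) Three cells of size $2$ are pairwise joined by perfect matchings that form a hexagon.*
- *(C) A cell of two centers and a cell of four leaves are joined by two disjoint stars with two leaves each. The leaves induce a graph of degree $1$ or $2$.*
- *(D) $Y$ is a hexagon with two alternating labels.*
- *(E) $Y$ is a cycle of length $4$ or $5$ with a single label.*

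*Proof.* Let $Y_0$ be a candidate of the guessed type. Then $|Y_0|\le|Y|$, and there is no label-preserving isomorphism between them.

Suppose first that their cell sizes agree. Blocks between cells of coprime sizes are trivial, as are blocks inside cells of size at most $3$. If some cell has size $4$ or $5$, the only possible nontrivial blocks are the one inside it and, for size $4$, one joining it to a cell of size $2$. Each of these alone is determined up to isomorphism by its degrees. So both are nontrivial, which gives (C).

Otherwise every nontrivial block is a perfect matching, or the complement of one, between cells of equal size. If these blocks formed a forest on the cells, we could build an isomorphism from $Y$ to $Y_0$ one cell at a time. So they contain a cycle. By the excess bound, it consists of three or four cells of size $2$.

Then either (A) holds, or the nontrivial blocks form exactly a triangle. In the latter case the three matchings form a hexagon in one of $Y,Y_0$ and two triangles in the other. Every other set of at most three cells induces isomorphic subgraphs in $Y$ and $Y_0$. So the graph with the hexagon has two fewer triangles, and it is $Y$ by the choice of order. This gives (B).

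Now suppose that $Y_0$ is smaller. The cell sizes of $Y$ then have a common divisor above $1$, which leaves four cases.

- *One cell.* Both graphs are connected and regular of the same degree, with different orders of at most $5$. The degree must be $2$, giving (E).
- *At least two cells, all of size $2$.* The cells of $Y_0$ are singletons, so all nonempty blocks of $Y$ are matchings between cells. As $Y$ is connected, they contain a cycle, and (A) or (B) holds.
- *Sizes $2,4$.* Then $Y_0$ has sizes $1,2$. The centers are non-adjacent, and each leaf is adjacent to one center and at most one leaf. Connectivity gives (C).
- *Sizes $3,3$.* The cells of $Y_0$ have size at most $2$. Degrees inside cells are even and at most $1$, hence zero. Connectivity forces degree $2$ between the cells, giving (D). ∎

**Refuting a Wrong Guess.** During an epoch, each node repeatedly uses one action distribution, chosen at the preceding checkpoint. Labels refer to that checkpoint. A piece *persists* in a layer if any two of its nodes with the same label receive the same multiset of labels. If it fails to persist in some layer, it has more cells at the next checkpoint.

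All distributions below come from a fixed finite list. By inspection and Lemma A.3, each broadcasts with probability at least some absolute constant $\beta>0$. Put
$$\xi=K(1-\beta)^{(D-1)/2}.$$
Since $K=DK_1$, we have $\xi\to0$ as $D\to\infty$.

**Lemma A.8.** *The nodes can choose their distributions so that the following hold in every layer of an epoch, conditionally on the past.*

1. *A wrong piece with at least five nodes persists with probability at most $\rho+\xi$.*
2. *Consider three pieces that are $4$-cycles, all of whose nodes have one common label. Call the layer revealing if the block of this label is not complemented and each of the twelve nodes receives exactly one message with this label. With probability at most $3^{-10}+3\xi$, all twelve receive the same multiset of labels and the layer is not revealing.*

*Proof.* Let $X$ be a piece. Except with probability $\xi$, every node of $X$ of degree at least $(D-1)/2$ in $G$ has a broadcasting neighbor. Suppose that this holds and that $X$ persists. Then, for each label $C'$, the *observation*
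$$l_u\sum_{w\in N_F(u)\cap C'}b_w\tag{4}$$
is constant on each cell, with one modification. If $C'$ is the label of $u$, and its block is complemented and contains $F$-edges, then $l_u$ is constant on the cell and the sum also includes $w=u$.

This is immediate for blocks that are not complemented or contain no $F$-edge. For the other blocks, item 3 of Lemma A.6 shows that every listener in the cell receives something. So $l_u$ is constant on the cell, and we subtract the received count from the number of broadcasters in $C'$.

It remains to bound the probability that the observations (4) are constant on cells. The nodes select a smallest wrong candidate $Y$ by a fixed rule. If none exists, they use the coin distribution. If $X$ is wrong, its cells are at least as large as those of $Y$.

If $Y$ has excess at least $5$, the nodes also use the coin distribution. Then (4) forces $l$ to be constant on cells, which has probability at most $2^{-5}<\rho$. Otherwise they select a case of Lemma A.7, and the cells witnessing it, by a fixed rule. Cells not mentioned play $\mathsf S$. We repeatedly use $1/30\le\rho$.

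*Case (A).* The four cells listen and broadcast independently, each with probability $2/3$. In $X$, the matchings form at least two disjoint paths on four nodes. The observations along one path split into two independent triples of the form $(e_1e_2,e_2e_3,e_3e_4)$, where the $e_i$ are independent bits of mean $2/3$. Such a triple has seven values, with probabilities $(21,12,12,4,8,8,16)/81$. So two paths agree with probability $(1129/6561)^2<1/30$.

*Case (B).* The three cells use $\mu_0^*,\mu_1^*,\mu_2^*$. In $X$ they form an $m$-lift of the triangle, which must show a pattern. For $m\ge3$ we apply Lemma A.3.

For $m=2$ we need the lift to be a hexagon. We let the fixed rule select (B) only in the situations that produced it in the proof of Lemma A.7, where the three matchings are the only nontrivial blocks. That proof then applies to the wrong candidate $X$ as well, and shows that its matchings form a hexagon. The probability is therefore $Z(\mu^*)=\rho$.

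*Case (C).* The leaves give $(\mathsf S,\mathsf L,\mathsf B,\mathsf I)$ the probabilities $(4,2,3,1)/10$, and the centers use $(3/5-\lambda,\lambda,2/5,0)$. We take $\lambda=1/5$ if the block inside the leaves has degree $2$ and is not complemented, or has degree $1$ and is complemented. Otherwise we take $\lambda=0$.

The piece $X$ contains $m\ge2$ stars. The two leaves of a star must share an observation $i\in\{0,1\}$ of their center, and the center has an observation $j\in\{0,1,2\}$ of its leaves. The probabilities are as follows.

| $(i,j)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|---|
| $\lambda=0$ | .070 | .036 | .054 | .168 | .096 | .096 |
| $\lambda=1/5$ | .086 | .108 | .134 | .160 | .064 | .064 |

For $m\ge3$, all stars agree with probability at most $0.168^2<1/30$.

For $m=2$, the leaves induce in $G$ a $4$-cycle if $\lambda=1/5$, and a perfect matching if $\lambda=0$. They must receive equally many messages along this induced graph. In a complemented block, this follows from (4) by subtracting from the total over the four leaves. We distinguish four events and measure probabilities in units of $10^{-4}$.

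- *No leaf listens.* Agreement of the centers contributes at most $7^2+3.6^2+5.4^2=91.12$.
- *All leaves listen and some leaf broadcasts.* Agreement among the leaves has weight $512$ for the cycle and $256$ for the matching. The centers must have equal broadcast bits. If both stars contain a broadcasting leaf, the centers must play the same action. Otherwise the center with a broadcasting leaf plays $\mathsf B$ and the other center broadcasts. This gives a factor of at most $0.36$ for $\lambda=1/5$ and $0.52$ for $\lambda=0$.
- *All leaves play $\mathsf L$ and both centers broadcast.* This contributes $16(1-\lambda)^2$.
- *In the remaining case,* some leaf listens, but no leaf hears a leaf or observes its center. The center of the first listening leaf plays $\mathsf L$, which has probability $\lambda$. For the $4$-cycle, leaf configurations with listeners on only one side of the bipartition have weight $2\cdot84$. Those with listeners on both sides have weight $8^2$.

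The totals for the cycle and for the matching are
$$91.12+184.32+10.24+46.4=332.08,\qquad91.12+133.12+16=240.24.$$
Both are below $10^4/30$.

*Case (D).* All nodes use the distribution of case (A). The piece is an alternating cycle of length $2m$, with $m\ge3$. The observations of the two cells depend on disjoint sets of independent bits.

All nodes of one cell observe $2$ with probability $(4/9)^m$. They all observe $0$ when no two consecutive bits among the $2m$ relevant ones equal $1$. This has probability
$$9^{-m}\operatorname{tr}\begin{pmatrix}1&2\\1&0\end{pmatrix}^{2m}=\frac{4^m+1}{9^m}.$$
They all observe $1$ with probability $2(8/81)^{m/2}$ if $m$ is even, and $0$ if $m$ is odd. The sum is $129/729$ for $m=3$ and less than $0.1$ for $m\ge4$. Its square is below $1/30$.

*Case (E).* This case applies to every piece that is a cycle with one label. The nodes choose uniformly from $\{\mathsf S,\mathsf L,\mathsf B\}$. Let $m$ be the length of the cycle.

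Suppose that the block is not complemented. A common observation $2$ requires all nodes to play $\mathsf S$. A common observation $0$ requires all $\mathsf L$ or all $\mathsf B$. A common observation $1$ requires that all nodes listen and $b_{i-1}\ne b_{i+1}$, which leaves at most four assignments.

Suppose that the block is complemented. Then either all nodes play $\mathsf B$, or all listen and $b_{i+3}=b_i$. This leaves nine assignments if $3\mid m$ and three otherwise. In both cases, the probability is at most $7/243<1/30$ for $m\ge5$. This completes item 1.

For item 2, the derivation of (4) applies to all twelve nodes together, except with probability $3\xi$. If the block is not complemented and the layer is not revealing, either all nodes play $\mathsf S$, or each cycle plays all $\mathsf L$ or all $\mathsf B$. If the block is complemented, all twelve nodes play the same action. So at most $9$ of the $3^{12}$ assignments qualify. ∎

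**Proposition 5.2 (restated).** *For large $n$, at most $(1+\varepsilon)\log_\kappa n$ layers suffice to compute any invariant function on $\mathcal G_n$ with error probability $O_\varepsilon(n^{-\varepsilon/4})$.*

*Proof.* Choose first $D$ and then $J>K$ so large that $3^{-10}+3\xi\le30^{-3}$ and
$$\Big(1+\frac\varepsilon2\Big)\Big(1-\frac KJ\Big)\frac{\log(\rho+\xi)}{\log\rho}\ge1+\frac\varepsilon4.$$
Put $t=\lceil(1+\varepsilon/2)J^{-1}\log_\kappa n\rceil$. Since $\kappa<32$, the number of layers is
$$2r+Jt+O_\varepsilon(1)\le(1+3\varepsilon/4)\log_\kappa n+O_\varepsilon(1).$$

A piece gains cells in at most $K$ epochs. By (3), a piece that is wrong at the end is wrong and persists throughout at least $J-K$ epochs. By Lemma A.8, the probability that some piece with at least five nodes is wrong at the end is at most
$$n\binom JK(\rho+\xi)^{t(J-K)}=O_\varepsilon(n^{-\varepsilon/4}).$$
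The probability that three $4$-cycles end with one common label, without any revealing layer, is at most $n^330^{-3tJ}\le n^{-3\varepsilon/2}$. Assume that neither event occurs.

By Lemma A.7, every wrong piece is now a $4$-cycle with one label. Consider a final class whose pieces are cycles with one label. These cycles have length $3$ or $4$. Suppose that its block is not complemented, and that in some layer of an epoch its nodes received exactly one message with their own label. All three nodes of a triangle cannot do so, since $b_0+b_1=b_1+b_2=b_2+b_0=1$ has no solution in bits. So all its pieces are $4$-cycles, and the readout sees this from the history. Otherwise the class contains at most two $4$-cycles, and their number is the class size modulo $3$.

Every other piece has its guessed type. The number of these pieces of a given type is the number of their nodes guessing that type, divided by its number of nodes. The readout thus recovers $F$, with its labels at checkpoint $0$, up to isomorphism. Undoing the flip recovers $G$ with its features, and the protocol outputs $f(G)$. Lemma A.4 completes the proof. ∎

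### A.3 Proofs of Propositions 5.3 and 5.4

We use the notation of Section A.1. By Lemmas A.1 and A.2, $H(\sigma)>0$ exactly when $P(\sigma)>0$. We omit terms of probability zero from all sums.

**Lemma A.9.** *If $0<\theta\le\min(Z,1/21)$, then $\sum_\sigma H(\sigma)^2/P(\sigma)^2\le(Z/\theta)^2$.*

*Proof.* By Lemma A.1, the sum is at most $Z+(x/y)^2$. If $y\le1/16$, Lemma A.2 gives $x/y\le4y+2\sqrt y\le3/4$. Otherwise $x/y\le16Z$. In both cases $x/y\le\frac{16}{21}\cdot\frac Z\theta$. Also $Z\le\frac1{21}(Z/\theta)^2$, and $(16/21)^2+1/21<1$. ∎

The next lemma is a second-moment argument for a planted distribution.

**Lemma A.10.** *Let $0<\theta\le1/21$. Suppose that $Z(\mu)\ge\theta$ for every triple $\mu$ of distributions that an $L$-layer Co-GNN can use. Then the laws of $z_{G_N}$ and $z_{G'_N}$ have total variation distance at most $2\sqrt{\theta^{-L}/N}$.*

*Proof.* Put $\Lambda=\theta^{-L}$. We may assume $\Lambda\le N$. The components evolve independently. The states in a component are determined by its *trace*, the sequence of its sets of active arcs.

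Suppose that a hexagon has so far shown the same patterns as a triangle. By induction, its node $i$ has the state of node $i\bmod3$ of the triangle. An MPNN of any depth preserves this correspondence, so both components use the same triple $\mu$ in the next layer.

For a sequence $\omega$ of $L$ patterns, let $\mathbf P(\omega)$ and $\mathbf H(\omega)$ be the probabilities that a triangle and a hexagon show $\omega$. Define a distribution $\mathbf Q$ on such sequences by drawing each successive pattern $\sigma$ with probability $H(\sigma)/Z$, computed for the current $\mu$. Summing over one layer at a time, and using Lemma A.9 for the second bound, gives
$$\sum_\omega\frac{\mathbf Q(\omega)^2}{\mathbf H(\omega)}\le\Lambda,\qquad\sum_\omega\frac{\mathbf Q(\omega)^2}{\mathbf P(\omega)^2}\le\Lambda^2,\qquad\sum_\omega\frac{\mathbf Q(\omega)^2}{\mathbf P(\omega)}\le\Lambda.\tag{5}$$
The third bound follows from the second by Cauchy–Schwarz.

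**Planting a Hexagon.** In a run on $G_N$, replace the trace of a uniformly chosen hexagon by the one showing $\omega\sim\mathbf Q$. The likelihood ratio against the original run is an average of $N$ independent variables. Each has mean $1$ and, by (5), second moment at most $\Lambda$. Total variation distance is at most half the standard deviation of the likelihood ratio. So the law changes by at most $\frac12\sqrt{\Lambda/N}$.

**Planting Two Triangles.** In a run on $G'_N$, replace the traces of a uniformly chosen pair of triangles by the same $\omega\sim\mathbf Q$. The likelihood ratio is the average, over pairs $\{i,j\}$, of
$$g_{ij}=\mathbf 1[\omega_i=\omega_j]\,\frac{\mathbf Q(\omega_i)}{\mathbf P(\omega_i)^2}.$$
By (5), we have $\mathbb Eg_{12}=1$, $\mathbb Eg_{12}^2\le\Lambda^2$ and $\mathbb Eg_{12}g_{13}\le\Lambda$. Disjoint pairs are independent. So the variance is at most
$$\frac{\Lambda^2+2(N-2)\Lambda}{\binom N2}\le\frac{6\Lambda}N,$$
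and the law changes by at most $\frac12\sqrt{6\Lambda/N}$.

The two modified runs give the same law for the multiset of final states. Each consists of $N-1$ ordinary hexagons, $N-2$ ordinary triangles, and two copies of the states of a triangle with trace $\omega\sim\mathbf Q$. The claim follows because $(1+\sqrt6)/2<2$. ∎

**Proposition 5.3 (restated).** *For every $L$-layer Co-GNN, this distance is at most $2\sqrt{\kappa^L/N}$.*

*Proof.* Apply Lemma A.10 with $\theta=\rho$, which is below $1/21$ by Proposition 4.1. ∎

**Proposition 5.4 (restated).** *With only three actions, $\delta$-completeness on $\mathcal G_n$ requires $\log_{21}n-O_\delta(1)$ layers.*

*Proof.* By the table in Section A.1, omitting $\mathsf S$, $\mathsf L$, $\mathsf B$ or $\mathsf I$ leaves $12$, $16$, $16$ or $19$ nonempty patterns, respectively. So (1) gives $Z\ge1/21$. Lemma A.10 with $\theta=1/21$ and $N=\lfloor n/9\rfloor$ yields $1-2\delta\le2\sqrt{21^L/N}$, as required. ∎
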